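# Dimensioning Cloud Caches for Arbitrary Request Processes: A Cost-Balancing Approach to Restless Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider a content provider that leases cache storage frame by frame and pays for both storage and delivery latency. Xiong, Wang, Yan and Li analyzed this problem as a restless bandit with Poisson requests, exponential deliveries, infinitely long frames and a large catalog. We remove all four assumptions. Our policy shares the cache in proportion to the backlogs, and leases storage worth three times the latency it expects in the coming frame. For every request process, its cost is at most 12 times that of the best policy that leases on the same information, plus a rounding term. If leases can be topped up at full price, no forecast is needed, and we obtain a 24-competitive policy against the clairvoyant optimum. With a menu of $J$ lease durations, the optimal competitive ratio is $\Theta(\log J)$. The proofs rest on a pathwise property shared by queues, age of information and Kalman tracking. The same upper bounds therefore hold for these restless bandits, without independence, stationarity or indexability.**

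## I. Introduction

A content provider (CP) that rents cache storage from a cloud makes decisions on two timescales. Once per billing frame it chooses how much to lease, and within the frame it chooses what to cache. Xiong, Wang, Yan and Li [1] cast the minimization of storage plus latency costs as a restless multi-armed bandit (RMAB). They lease according to a fluid linear program and cache according to Whittle's index [2].

The reason to resize a cache is that traffic changes. Popularity shifts, bursts hit many contents at once, and one frame's backlog spills into the next. Accordingly, [1] sets the goal of a guarantee for any request process. Its analysis, including that of its learning algorithm, assumes instead that each content follows a fixed Markov kernel for the whole of a long frame. This leaves the motivating question open:

*Can one rule dimension and operate a cache near-optimally, whatever the traffic?*

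We show that it can, up to a universal constant factor. There are three obstacles. Caching a content serves all of its pending requests together, so two policies may do very different amounts of work on the same trace. A content cannot occupy more than one slot, so extra storage is weaker than extra speed. Finally, a competitor may clear a burst in one frame and then release its storage, while our policy is still behind.

Section IV overcomes these obstacles with a pathwise inequality for backlog-proportional caching. It yields a 12-approximation when leases are fixed at the start of each frame (Theorem 1). The policy needs only the expected latency of the next frame as a function of the lease. In contrast, the index policy computed from mean rates can lose a factor $\Omega(N^{1/3})$ on $N$ contents, however its lease is chosen.

Section V dispenses with forecasts. We give a 24-competitive policy for leases that can be topped up (Theorem 2), and an approximate regret bound for leases that cannot (Corollary 1). When the cloud offers $J$ lease durations, the optimal competitive ratio is $\Theta(\log J)$ (Theorem 3). This is the order already needed for leasing with no queueing or scheduling at all. Section VI extends the upper bounds to a general class of restless arms.

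## II. Related Work

We review three areas, and then identify the ideas that we borrow.

**Cache Dimensioning.** Elastic provisioning has been studied with miss costs or hit benefits [3]–[6], including for adversarial requests [5]. Our model follows [1], where unserved requests remain in the system and each decision changes later costs.

**Restless Multi-Armed Bandit.** Asymptotic guarantees run from Weber and Weiss [7] to recent $O(1/N)$ gaps [8] and results for heterogeneous arms [9]. Constant factors are known for monotone bandits [10]. These results concern independent Markov arms under a given budget.

**Online Scheduling and Leasing.** Serving pending requests together is the subject of broadcast scheduling. There, most-requests-first is not competitive [11], whereas proportional sharing is competitive at speed $4+\epsilon$ [12]. Other rules need only speed $1+\epsilon$ [13]. Capacity is given in these works, as it is in polytope scheduling [14]. Moseley [15] prices broadcast speed, but lets it change freely at every instant.

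Rutten and Mukherjee [16] give a 5-competitive capacity rule with switching costs for a single fluid queue. Chau et al. [17] treat flow time with fixed-length machine activations for unit jobs. Meyerson [18] proves that the randomized ratio of the parking permit problem with $J$ durations is $\Theta(\log J)$. To our knowledge, no earlier result combines committed leases with many arms, shared service and arbitrary unknown delivery times.

**Our Design Philosophy.** Our rules are assembled from known parts. The caching rule is a capped version of that in [12]. Balancing conditional expected costs, with randomization between adjacent quantities, comes from inventory theory [19]. Spending at the rate at which latency accrues appears in [16], [20]. Our multiplicative lease update follows [18], [21], and our lower bound embeds the distribution of [18].

The new part is the analysis. It replaces the rank-based potentials of [13], [22] by a matching of service times. This matching needs no notion of job size and tolerates capacities that change under both policies.

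## III. Model and Problem Formulation

### A. System Model

There are $N$ contents of unit size and $K$ frames. The frame is our unit of time, so frame $k$ is $[k-1,k)$. Rates are unrestricted, so frames may be long or short relative to deliveries.

**Requests.** Request $i$ has a content $n_i$, an arrival time $r_i>0$, a delivery time $p_i>0$ and a timeout $d_i\in(r_i,\infty]$. The list of requests is the *trace*. Its law is arbitrary, except that the number $R$ of requests has finite mean.

**Cache Dimensioning.** The CP holds $B(t)\ge0$ slots at time $t$. Until Section V, this is a constant $B_k$ chosen at the start of frame $k$. If a rule prescribes $B_k>N$, paying for only $N$ slots implements the same caching decisions.

**Content Caching.** The CP chooses $a_n(t)\in[0,1]$ with $\sum_n a_n(t)\le B(t)$. Fractional values represent time sharing. As in [1], replacing a content is free. Proposition 5 recovers binary decisions and integer leases.

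### B. System Dynamics

Request $i$ is *pending* at time $t$ if
$$r_i\le t<d_i\quad\text{and}\quad \int_{r_i}^t a_{n_i}<p_i .$$
Let $S_n(t)$ count the pending requests for content $n$, and let $S=\sum_nS_n$. These functions are right-continuous and vanish at time $0$. Poisson arrivals with independent exponential $p_i$ and no timeouts give the birth-and-death arms of [1].

We compare our policy with a *benchmark* run on the same trace, whose quantities carry a star.

**Proposition 1.** *(Catch-Up Property) If $\int_u^t a_n\ge\int_u^t a_n^*$ for every $u\in[m,t]$, then*
$$S_n(t)\le S_n(m)+S_n^*(t). \tag{1}$$

Indeed, consider a request pending at $t$. If it arrived by time $m$, it was pending at $m$. Otherwise it has received no more service from the benchmark than from us, so it is pending there too.

### C. Problem Formulation

Let $L_k=\int_{k-1}^kS(t)\,dt$. The latency, storage bill and total cost are
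$$L=\sum_kL_k,\qquad D=c\sum_kB_k,\qquad C=L+D. \tag{2}$$
With $c=(1-\kappa)c_b/(\kappa c_d)>0$, this is the normalized objective of [1], with finite frames and with backlog carried between them.

Let $\mathcal F_k$ be the information available before lease $k$ is chosen. It contains the earlier arrivals, any side information, and the past observations of our policy. A benchmark is *admissible* if each $B_k^*$ is $\mathcal F_k$-measurable. Its caching decisions may use the entire future.

Admissibility covers every lease rule driven by the arrival log or by the rates, as in [1]. If delivery times and timeouts are announced on arrival, it covers every causal policy. In Section V the benchmark is unrestricted.

**Remark 1.** *Leases fixed in advance admit no bounded ratio without some information. Take $K=1$. A policy that pays anything has infinite ratio on the empty trace. A policy that pays nothing incurs latency near 1 on one early request with small delivery time $p$, although cost $2\sqrt{cp}$ is achievable. Hence a forecast, a top-up option or an additive term is needed. We treat all three.*

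## IV. Balanced Proportional Policy

We first explain why we depart from priority rules, and then develop the caching and leasing rules in turn. Proofs are in Appendix A.

### A. Failure of the Index Policy

When all contents have the same mean rates, they share one nondecreasing Whittle index. With ties broken by backlog, the index policy then caches the contents with the largest backlogs. The next example adapts the starvation effect of [11].

**Proposition 2.** *There are instances with identically distributed contents and exponential delivery times on which caching the largest backlogs costs $\Omega(N^{1/3})$ times as much as an admissible benchmark, for every integer lease fixed in advance.*

### B. Proportional Caching

**Definition 1.** *(Proportional Caching) Given a function $\beta(t)\ge0$, a policy is $\beta$-proportional if, whenever $S(t)>0$,*
$$a_n(t)\ge\min\{1,\ \beta(t)S_n(t)/S(t)\}\quad\text{for all }n. \tag{3}$$
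*Proportional caching takes equality in (3) with $\beta=B$.*

Proportional caching is feasible, uses only the current backlogs, and is $\beta$-proportional for every $\beta\le B$. Call content $n$ *saturated* when $a_n(t)=1$, and define
$$\rho(u,t)=\inf_{v\in[u,t]}S(v),\qquad Z(t)=\sum_{n\text{ saturated}}\big(S_n(t)-S_n^*(t)\big)^+ .$$
Integrals without limits are over $[0,K)$. The next two inequalities hold on every trace, for every $\beta$-proportional policy and every benchmark.

**Proposition 3.** *Let $h,g\ge0$ be measurable, with $h\beta$ bounded. Suppose that*
$$h(t)\,\rho(u,t)\,B^*(u)\le g(u)\quad\text{for all }u\le t. \tag{4}$$
*Then*
$$\int h\beta\,\Big(\frac S2-S^*-Z\Big)\le\int g. \tag{5}$$

**Proposition 4.** *Reading the minimum as 1 when $\beta=0$, we have*
$$\int Z\le\int S\,\min\Big\{1,\frac{B^*}{4\beta}\Big\}. \tag{6}$$

Proposition 3 matches our service at time $t$ to benchmark service at some time $u\le t$, and charges it the backlog $\rho(u,t)$ that has persisted in between. Each of our upper bounds comes from a choice of the weight $h$.

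### C. Balanced Dimensioning

Let $\varphi_k(b)$ be the conditional mean of $L_k$ given $\mathcal F_k$, when frame $k$ uses proportional caching with lease $b$. Let $\eta>0$ be the granularity of leases.

**Definition 2.** *(Balanced Proportional Policy) At the start of frame $k$, find a nonnegative multiple $b$ of $\eta$ such that*
$$3\varphi_k(b)\ge cb\quad\text{and}\quad 3\varphi_k(b+\eta)<c(b+\eta).$$
*Use a fresh coin to choose $B_k\in\{b,b+\eta\}$ so that $\mathbb E[cB_k\mid\mathcal F_k]=3\,\mathbb E[L_k\mid\mathcal F_k]$. Then cache proportionally.*

Such a $b$ exists because $0\le\varphi_k\le\mathbb E[R\mid\mathcal F_k]$. Bisection finds one even if $\varphi_k$ is not monotone.

**Theorem 1.** *Let $x_k\ge0$ be any $\mathcal F_k$-measurable forecasts. Consider a policy that is $\beta$-proportional with $\beta=3x_k/c$ in frame $k$, and let $\ell_k=\mathbb E[L_k\mid\mathcal F_k]$. For every request process and every admissible benchmark,*
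$$\mathbb EL\le3\,\mathbb EC^*+4\sum_k\mathbb E(\ell_k-x_k)^+ . \tag{7}$$
*Consequently:*

*(a) Proportional caching with $B_k=3x_k/c$ satisfies*
$$\mathbb EC\le12\,\mathbb EC^*+13\sum_k\mathbb E|x_k-\ell_k|.$$

*(b) The balanced proportional policy satisfies*
$$\mathbb EC\le12\,\mathbb EC^*+6c\eta K.$$

*Proof Outline:* We apply Proposition 3 with $h=1/\max\{x_k,\ell_k,L_{k-1}\}$ in frame $k$. A benchmark slot is charged from its own frame, from the next frame, and from all later frames together. Each of these charges is at most one in expectation. The term $L_{k-1}$ controls the last two, and loses at most a quarter of the total latency.

**Remark 2.** *The constants do not depend on the catalog, horizon, frame length or price. Part (a) charges for the conditional bias of a forecast, but not for fluctuations of $L_k$ around its mean. Taking $\mathcal F_k$ to contain the whole trace shows that one frame of lookahead suffices to compete with full clairvoyance.*

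**Proposition 5.** *Let $\eta=1$, and let $1/\delta$ be a positive integer. The balanced proportional policy has an implementation with $a_n(t)\in\{0,1\}$ for which*
$$\mathbb EC\le12\,\mathbb EC^*+6cK+O\big(\sqrt\delta\,(\mathbb ER+cNK)\big).$$

## V. Online Solutions

The policies in this section observe the backlogs and know nothing about the law of the trace. Their guarantees hold on every trace, against a benchmark whose leases and caching are both chosen in hindsight. Proofs are in Appendix B.

### A. One Lease Duration

Suppose first that the CP may add slots during a frame, paying the full price $c$ for each. All slots expire when the frame ends. The *top-up policy* caches proportionally and, in frame $k$, holds
$$B(t)=\frac3c\int_{k-1}^tS(u)\,du. \tag{8}$$

**Theorem 2.** *Every $\beta$-proportional policy, with $\beta$ equal to the right side of (8), has $L\le6C^*$. In particular, the top-up policy has $C\le24\,C^*$.*

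Without top-ups, the lease can be learned across frames. Suppose that $S(t)\le\Lambda$ under our policy for a known $\Lambda$. The bounded state space of [1] corresponds to $\Lambda=NS_{\max}$. Group the frames into blocks of $H$, and let $A_k$ be the latency incurred in the current block before frame $k$.

**Corollary 1.** *Proportional caching with $B_k=3(A_k+\Lambda)/(cH)$, fixed at the start of each frame, satisfies*
$$C\le24\,C^*+24cHV+3\Lambda K/H,$$
*where $V=\sum_{k=1}^K|B_{k+1}^*-B_k^*|$ and $B^*_{K+1}=0$. For $H=\lceil\sqrt K\rceil$, the additive term is $O((\Lambda+cV)\sqrt K)$.*

### B. A Menu of Lease Durations

Now suppose that the cloud sells $J$ types of lease. Type $j$ divides time, starting at 0, into frames of length $\tau_j$. We assume $\tau_1<\dots<\tau_J$, with each length dividing the next. A slot for a type-$j$ frame $I$ costs $c_I=c_j>0$, can be bought at any time in $I$, and expires when $I$ ends.

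We may assume that the rates $\gamma_j=c_j/\tau_j$ are nonincreasing, since a longer lease at a higher rate is useless. Menus with arbitrary durations and start times reduce to this case at a loss of a factor 3, by rounding durations down to powers of two (cf. [18]).

Let $t_j$ be the start of the type-$j$ frame containing $t$. Taking $S=0$ at negative times, put
$$M_j(t)=\rho(t_j-\tau_j,\,t),\qquad M_{J+1}(t)=0.$$
Thus $M_j(t)$ is the backlog level sustained since the previous type-$j$ frame began, and $M_j\ge M_{j+1}$.

> **Algorithm 1** Leasing from a menu
>
> 1. *Reactive leases.* Every frame $I$ starts with $b_I=0$. Let $B^1(t)$ be the sum of $b_I$ over the $J$ current frames. Increase each current $b_I$ at rate
> $$\dot b_I=\frac{S(t)}{c_I}\Big(\frac{b_I}{B^1(t)}+\frac1J\Big).$$
> 2. *Persistent leases.* When a type-$j$ frame starts at time $t$, lease a further $(M_j(t)-M_{j+1}(t))/\gamma_j$ slots for it.
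> 3. Cache proportionally, using all storage currently held.

From $B^1=0$, step 1 follows the explicit solution $b_j=\sigma v/(J(c_jv-1))$. Here $\sigma$ is the latency accrued since that moment, and $v>1/\min_jc_j$ solves $\sum_j1/(c_jv-1)=J$.

**Theorem 3.** *Algorithm 1 satisfies $C=O(\log(2J))\,C^*$ on every trace and for every menu, with an absolute constant. Conversely, for every $J\ge3$ there are a menu and a catalog on which every online policy, even a randomized one, has competitive ratio $\Omega(\log J)$.*

*Proof Outline:* Extend each benchmark lease by one frame of its own type. The reactive leases bound the latency incurred while we hold at most four times this extended capacity. At all other times we use Proposition 3. The persistent leases control the charge to benchmark slots that expired long ago.

## VI. General Restless Arms

Proposition 3 uses the cache dynamics only through (1), which suggests taking (1) as an axiom. In this section effort is divisible: the bounded functions $a_n\ge0$ are constrained only by $\sum_na_n(t)\le B(t)$. For each realization of the environment, arm $n$ maps its effort path to a bounded, right-continuous cost rate $S_n\ge0$ with $S_n(0)=0$. Condition (3) becomes $a_n\ge\beta S_n/S$.

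**Definition 3.** *(Catch-Up Arm) An arm has catch-up parameter $\alpha\ge1$ if, for any two effort paths satisfying the hypothesis of Proposition 1,*
$$S_n(t)\le\alpha\big(S_n(m)+S_n^*(t)\big).$$

**Theorem 4.** *Suppose that every arm has catch-up parameter $\alpha$. Then the upper bounds of Theorems 1–3 and Corollary 1 hold with $C^*$ replaced by $\alpha^2C^*$ and $V$ by $\alpha^2V$. They apply to every trajectory that follows the stated rules, provided $\mathbb EL<\infty$ in Theorem 1.*

**Proposition 6.** *The following arms have $\alpha=1$:*

1. *The workload of a queue with an arbitrary finite input measure $X$, namely $S(t)=\sup_{0\le u\le t}\big(X(u,t]-\int_u^ta\big)$.*
2. *The age of information when an update takes one unit of effort, in the fluid form $S(t)=\big|\{u\in[0,t]:\int_u^ta<1\}\big|$.*
3. *The Kalman–Bucy error variance of a Brownian target with arbitrary bounded volatility, given by $\dot S=\sigma^2(t)-aS^2$.*

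*Replacing such a cost $S$ by $f(S)$ preserves $\alpha=1$ if $f$ is continuous, concave and nondecreasing with $f(0)=0$. The cost $S^p$, for $p\ge1$, has $\alpha=2^{p-1}$.*

Different kinds of arm may share one budget, and their inputs may be correlated in any way. Appendix C contains the proofs.

## VII. Conclusion

We showed that proportional caching and cost balancing dimension a cloud cache to within a constant factor for every request process. We also determined the order of the optimal competitive ratio for lease menus, and extended the guarantees to catch-up arms. The constants 12 and 24 are not claimed to be tight. On stationary Poisson traffic, an index policy tuned to the true rates may well do better. Finding the best constants, and charging for content replacement, remain open.

## Appendix A: Proofs on the Balanced Proportional Policy

We begin with the matching. Fix one content and drop its index. Define
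$$\Delta(t)=\int_0^t(a^*-a),\qquad m(t)=\min\{m\in[0,t]:\Delta(u)\ge\Delta(t)\ \ \forall u\in[m,t]\}.$$
The hypothesis of Proposition 1 holds on $[m,t]$ for every $m\in[m(t),t]$.

**Lemma 1.** *For every measurable $q:[0,K]\to[0,\infty]$ with $q(0)=0$,*
$$\int q(m(t))\,(a-a^*)^+(t)\,dt\le\int q(u)\,(a^*-a)^+(u)\,du .$$

*Proof.* Fix $x$, and for $t\ge x$ let $\underline\Delta(t)=\min_{[x,t]}\Delta$. Then $m(t)\le x$ exactly when $\Delta(t)=\underline\Delta(t)$. Both functions are Lipschitz, so their derivatives agree almost everywhere on this set. Off this set, the nonincreasing function $\underline\Delta$ is locally constant. Hence
$$\int_x^K\mathbb 1\{m(t)\le x\}(a-a^*)^+\,dt=\Delta(x)-\min_{[x,K]}\Delta .$$
Since $m(t)\le x$ for all $t\le x$, it follows that
$$F(x):=\int\mathbb 1\{m(t)\le x\}(a-a^*)^+\,dt=\int_0^x(a^*-a)^+-\min_{[x,K]}\Delta .$$
The last minimum is nondecreasing in $x$. Therefore $F(y)-F(x)\le\int_x^y(a^*-a)^+$ for $x<y$. On $(0,K]$, the image under $m$ of the measure $(a-a^*)^+dt$ is thus dominated by $(a^*-a)^+du$. An atom at 0 contributes nothing. ∎

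**Proof of Proposition 3.** Fix $t$ and let $Y_n=\inf_{[m_n(t),t]}S_n$. By Proposition 1,
$$S_n(t)-S_n^*(t)\le Y_n\le S_n(t).$$
The sum $Y$ of $Y_n$ over the unsaturated contents therefore satisfies $Y\ge S-S^*-Z$.

Number these contents in nondecreasing order of $m_n(t)$. For $i\le n$, we have $S_i\ge Y_i$ throughout $[m_n(t),t]$. Hence $\rho(m_n(t),t)\ge\sum_{i\le n}Y_i$. If $S(t)>0$, then (3) gives
$$\sum_na_n\,\rho(m_n(t),t)\ \ge\ \frac\beta S\sum_nY_n\sum_{i\le n}Y_i\ \ge\ \frac{\beta Y^2}{2S}. \tag{9}$$
Since $Y^2/(2S)\ge Y-S/2$, the left side is at least $\beta(S/2-S^*-Z)$. This last bound also holds when $S(t)=0$.

Next put $q=g/B^*$, with $q=\infty$ where $B^*=0$, and reset $q(0)=0$. We use the convention $0\cdot\infty=0$. By (4) and $\rho(0,t)=0$, we have $h(t)\rho(u,t)\le q(u)$ for all $u\le t$. Since $\rho(m_n(t),t)\le\rho(t,t)$, the quantity $h(t)\rho(m_n(t),t)$ is at most both $q(t)$ and $q(m_n(t))$.

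Write $a_n=\min\{a_n,a_n^*\}+(a_n-a_n^*)^+$. Use the first bound on the first term, and the second bound with Lemma 1 on the second term. This gives
$$\int h\,a_n\,\rho(m_n(t),t)\,dt\le\int q\min\{a_n,a_n^*\}+\int q\,(a_n^*-a_n)^+=\int q\,a_n^* .$$
The right sides sum over $n$ to at most $\int qB^*\le\int g$. Together with the lower bound above, this proves (5). ∎

**Proof of Proposition 4.** The quantity $Z(t)$ is at most the number of requests for saturated contents that are pending for us but not for the benchmark. Such a request $i$ has not timed out, so the benchmark completed it at some time $f_i\le t$.

At time $f_i$, its remaining delivery time under our policy is $\int_{r_i}^{f_i}(a^*_{n_i}-a_{n_i})$. This remainder falls at unit rate while its content is saturated. Its total contribution to $\int Z$ is therefore at most $\int_{r_i}^{f_i}(a^*_{n_i}-a_{n_i})^+$. It is pending for us throughout $[r_i,f_i]$, so summing over requests gives
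$$\int Z\le\int\sum_nS_n\,(a_n^*-a_n)^+ .$$
The integrand is at most $S$, and saturated contents contribute zero to it. For an unsaturated content and $\beta>0$, we have $S_n\le a_nS/\beta$ and $(a_n^*-a_n)^+\le a_n^*(1-a_n)$. Since $a_n(1-a_n)\le1/4$, the integrand is also at most $SB^*/(4\beta)$. ∎

Below we set $L_0=0$, read $0/0$ as 0, and set $h=0$ wherever its denominator vanishes. We use the inequality
$$\frac{x^2}{\max\{x,y\}}\ge x-\frac y4\qquad(x,y\ge0). \tag{10}$$
It is immediate for $y\le x$, and follows from $(x-y/2)^2\ge0$ otherwise.

**Proof of Theorem 1.** In frame $k$, take $h=h_k=1/\max\{x_k,\ell_k,L_{k-1}\}$, which is $\mathcal F_k$-measurable. Let $u$ lie in frame $k$, and let $t\ge u$ lie in frame $i$.

- If $i=k$, then $h(t)\rho(u,t)\le h_kS(u)$.
- If $i=k+1$, then $h(t)\rho(u,t)\le S(u)/L_k$. Here $L_k=0$ forces $S(u)=0$, by right-continuity.
- If $i\ge k+2$, then $[u,t]$ contains frame $i-1$. Thus $\rho(u,t)\le L_{i-1}$ and $h(t)\rho(u,t)\le1$.

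Hence (4) holds with
$$g(u)=B_k^*\big(h_kS(u)+S(u)/L_k+1\big).$$
Admissibility gives $\mathbb E[B_k^*h_kL_k]=\mathbb E[B_k^*h_k\ell_k]\le\mathbb EB_k^*$. Therefore $\mathbb E\int g\le3\,\mathbb ED^*/c$.

Take expectations in (5) and multiply by $c/3$. Since $h_kx_k\le1$, we get
$$\frac12\sum_k\mathbb E[h_kx_k\ell_k]\le\mathbb EL^*+\mathbb ED^*+\mathbb E\!\int Z. \tag{11}$$

Let $e_+=\sum_k\mathbb E(\ell_k-x_k)^+$ and $y_k=\min\{x_k,\ell_k\}$. If $L_{k-1}\le\max\{x_k,\ell_k\}$, then $h_kx_k\ell_k=y_k$. Otherwise $h_kx_k\ell_k\ge y_k^2/L_{k-1}\ge y_k-L_{k-1}/4$, by (10). As $\sum_k\mathbb Ey_k=\mathbb EL-e_+$,
$$\sum_k\mathbb E[h_kx_k\ell_k]\ge\tfrac34\,\mathbb EL-e_+ .$$
By Proposition 4 and $\ell_k\le x_k+(\ell_k-x_k)^+$,
$$\mathbb E\!\int Z\le\sum_k\mathbb E\Big[\ell_k\min\Big\{1,\frac{cB_k^*}{12x_k}\Big\}\Big]\le e_++\frac{\mathbb ED^*}{12}.$$
Substituting both bounds in (11) yields
$$\tfrac38\,\mathbb EL\le\mathbb EL^*+\tfrac{13}{12}\,\mathbb ED^*+\tfrac32e_+ .$$
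Since $8/3$ and $26/9$ are less than 3, this proves (7).

For (a), let $e_-=\sum_k\mathbb E(x_k-\ell_k)^+$. Then
$$\mathbb EC=4\,\mathbb EL+3e_--3e_+\le12\,\mathbb EC^*+13e_++3e_- .$$
For (b), take $x_k=cb/3$, with $b$ as in Definition 2. Since $B_k\ge b$, the policy is $\beta$-proportional, and $0\le\ell_k-x_k\le c\eta/3$. Thus $\mathbb EC=4\,\mathbb EL\le12\,\mathbb EC^*+\frac{16}3c\eta K$. ∎

**Proof of Proposition 5.** Divide time into steps of length $\delta$. At the start of each step, compute the proportional shares $a_n$. Cache content $n$ for a total time $a_n\delta$ during the step, using the wrap-around rule [23]. This is feasible because $a_n\le1$, $\sum_na_n\le B_k$, and $B_k$ is an integer. In Definition 2, let $\varphi_k$ refer to this implementation.

Build an auxiliary trace from the requests that are pending at the start of some step. Round their arrivals and timeouts up to the grid. If a request is completed, let its new delivery time be the integral of its content's share from its rounded arrival to the end of its completion step. Otherwise let it be $p_i+\delta$. In both cases it is at most $p_i+\delta$.

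Serve the auxiliary trace at the constant shares $a_n$ within each step. Its backlog throughout a step equals the true backlog at the start of that step. This run is therefore exactly proportional, and its frame latencies differ from the true ones by at most $2\delta R$ in total.

On the auxiliary trace, give the benchmark the shares $\min\{1,a_n^*+\sqrt\delta\}$ and the leases $B_k^*+N\sqrt\delta$. Each request needs at most $2\delta$ additional service. The benchmark's cost thus grows by at most $\sqrt\delta\,(3R+cNK)$.

The proof of (7) uses only pathwise inequalities and the $\mathcal F_k$-measurability of $x_k$, $L_{k-1}$ and $B_k^*$. It therefore applies to the auxiliary trace. Hence (7) holds for the true run with the stated extra term, and the proof of (b) is unchanged. ∎

**Proof of Proposition 2.** Take a large even $H$, and set $K=1$, $N=H+H^3$ and $c=H^2$. Delivery times are independent exponentials of rate $\mu=H^4$, and there are no timeouts. A uniformly random set of $H$ *hot* contents receives independent Poisson requests, at rate $8\mu$ each. Every other content is *cold* and receives one request at time $1/2$.

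The benchmark leases two slots. It shares one equally among the hot contents, whose total mean backlog is then at most $8H^2$. It uses the other to serve cold requests one at a time, with expected latency at most $H^6/\mu=H^2$. Its expected cost is at most $11H^2$.

A lease above $H/2$ costs at least $H^3/2$, so consider a lease of at most $H/2$. Each hot backlog dominates the backlog that the content would have if it were always cached. For $t\ge1/2$, these comparison backlogs are independent Poisson variables of mean at least 7. Each is at most 1 with probability at most $8e^{-7}<1/100$.

A pending cold request is served only when more than $H/2$ hot backlogs are at most 1. This has probability at most $2^H100^{-H/2}=5^{-H}$. The expected number of cold completions is thus at most $\mu H5^{-H}\le H^3/2$. Each uncompleted cold request waits for time $1/2$, so the expected latency is at least $H^3/4$. The ratio is at least $H/44$. ∎

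## Appendix B: Proofs on the Online Solutions

**Proof of Theorem 2.** In frame $k$, take $h=h_k=1/\max\{L_k,L_{k-1}\}$. The three cases in the proof of Theorem 1 show that (4) holds with $g(u)=B_k^*(S(u)/L_k+1)$. Thus $\int g\le2D^*/c$.

We have $h\beta\le3/c$ and $\int_{k-1}^k\beta S=3L_k^2/(2c)$. By (10) and (5),
$$\frac3{16}L\le\frac14\sum_kh_kL_k^2\le L^*+\frac23D^*+\int Z .$$

Let $w_k=cB_k^*/12$. In (6), change variables to the latency $A$ accrued in the current frame. This gives
$$\int Z\le\sum_k\int_0^{L_k}\min\{1,w_k/A\}\,dA .$$
For $0<\epsilon<1$ and $w\ge0$,
$$\int_0^\infty\big(\min\{1,w/A\}-\epsilon\big)^+dA=w\ln(1/\epsilon).$$
Taking $\epsilon=e^{-4}$ gives $\int Z\le e^{-4}L+D^*/3$. Since $3/16-e^{-4}>1/6$, we obtain $L\le6C^*$. The top-up policy has $D=3L$, so $C\le24C^*$. ∎

**Proof of Corollary 1.** Complete the last block by letting all requests time out at $K$ and giving the benchmark no storage afterwards. Regard each block as one frame, in which the benchmark leases its peak amount.

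The latency accrued in a block by the end of frame $k$ is at most $A_k+\Lambda$. After rescaling time by $H$, Theorem 2 therefore applies and gives
$$L\le6\Big(L^*+cH\sum_{\text{blocks}}\max_{k\in\text{block}}B_k^*\Big)\le6\,(C^*+cHV).$$
The second inequality holds because a block's peak exceeds its average by at most the variation within the block. Finally, $D\le3L+3\Lambda K/H$. ∎

For Theorem 3, let $B(t)$ be the total storage held by Algorithm 1. We first treat its two kinds of lease separately.

**Lemma 2.** *The persistent leases cost at most $3L$. They ensure that $B(t)\ge M_j(t)/\gamma_j$ for all $j$ and $t$.*

*Proof.* At time $t$, the persistent leases of types $i\ge j$ provide at least
$$\frac1{\gamma_j}\sum_{i\ge j}\big(M_i(t_i)-M_{i+1}(t_i)\big),$$
because $\gamma_i\le\gamma_j$. Each $M_i$ is nonincreasing within a type-$i$ frame, so $M_{i+1}(t_i)\le M_{i+1}(t_{i+1})$. The sum therefore telescopes to at least $M_j(t_j)\ge M_j(t)$.

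For the cost, fix $y>0$. Call the start $t$ of a type-$j$ frame *marked*, with weight $\tau_j$, if $M_{j+1}(t)<y\le M_j(t)$. The total cost is the integral over $y$ of the total marked weight.

Let $W$ be a maximal interval on which $S\ge y$. Once $M_j\ge y$ at a point of $W$, this remains true for the rest of $W$. Hence the types of the marks in $W$ are nondecreasing in time. Marks of type $j$ are at least $\tau_j$ apart. All marks other than the first of each type therefore have total weight at most $|W|$.

A type-$j$ mark at $t$ requires $[t-\tau_j,t]\subseteq W$, so $\tau_j\le|W|$. Since $\tau_{j+1}\ge2\tau_j$, the first marks have total weight at most $2|W|$. Summing over $W$ and integrating over $y$ gives $3L$. ∎

**Lemma 3.** *The reactive leases cost $2L$. For any numbers $e_I\ge0$, let $E(t)=\sum_{I\ni t}e_I$. Then*
$$\int S\,\mathbb 1\{B\le E\}\le\ln(32J)\sum_Ic_Ie_I+\frac L{16}.$$

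*Proof.* Step 1 spends at rate $2S$. Times with $B^1=0$ contribute no latency, since none has yet accrued in the current type-1 frame. At any other time with $B\le E$, every current frame $I$ satisfies $B^1\le E$ and $e_I\le E$. Thus
$$c_I\dot b_I\ge\frac SE\Big(b_I+\frac{e_I}J\Big).$$
Summing over the current frames with $e_I>0$ gives
$$S=\sum_{I\ni t}\frac{e_IS}E\le\sum_{I\ni t}c_Ie_I\,\frac d{dt}\ln\Big(b_I+\frac{e_I}J\Big).$$
These derivatives are nonnegative at all times. The integral in the lemma is therefore at most $\sum_Ic_Ie_I\ln(1+Jb_I/e_I)$, where $b_I$ now denotes the final value. Conclude using $\ln(1+Jx)\le\ln(32J)+x/32$ and $\sum_Ic_Ib_I=2L$. ∎

**The Upper Bound of Theorem 3.** Let $b_I^*$ be the benchmark's lease for frame $I$, which we may assume is bought at the start of $I$. Let $I^+$ be the next frame of the same type, and define
$$\hat B(t)=\sum_Ib_I^*\,\mathbb 1\{t\in I\cup I^+\},\qquad\mathcal T=\{t:B(t)\le4\hat B(t)\}.$$
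Then $\hat B\ge B^*$, and $4\hat B$ is a lease plan of cost at most $8D^*$. By Lemma 3,
$$L_{\mathcal T}:=\int_{\mathcal T}S\le8\ln(32J)\,D^*+L/16. \tag{12}$$

Take $\beta=B$, with $h=1/B$ off $\mathcal T$ and $h=0$ on $\mathcal T$. For $u\le t$ with $t\notin\mathcal T$, split the sum $B^*(u)=\sum_{I\ni u}b_I^*$ into two parts.

- The terms with $t\in I\cup I^+$ total at most $\hat B(t)\le B(t)/4$.
- For any other $I$, say of type $j$, the window defining $M_j(t)$ lies in $[u,t]$. By Lemma 2, $\rho(u,t)\le M_j(t)\le\gamma_jB(t)$.

Hence (4) holds with
$$g(u)=\frac{S(u)}4+\sum_{I\ni u}\frac{c_I}{|I|}\,b_I^*,\qquad\int g\le\frac L4+D^* .$$
Proposition 4 gives $\int Z\le L_{\mathcal T}+L/16$. Inequality (5) now yields
$$\frac{L-L_{\mathcal T}}2-L^*-L_{\mathcal T}-\frac L{16}\le\frac L4+D^* ,$$
that is, $\frac3{16}L\le C^*+\frac32L_{\mathcal T}$. By (12),
$$\tfrac3{32}L\le C^*+12\ln(32J)\,D^* .$$
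Lemmas 2 and 3 give $C\le6L$, which completes the proof. ∎

**The Lower Bound of Theorem 3.** Set $\tau_j=J^{j-1}$, $c_j=J2^{j-1}$, $N=J$ and $K=\tau_J$. Following [18], declare the type-$J$ frame *active*. In each active frame of type $j\ge2$, the first $\min\{G,J\}$ subframes of type $j-1$ are active. Each $G$ is independent, with $\mathbb P(G=i)=2^{-i}$ for $i\ge1$.

In each active unit frame $[t,t+1)$, content $n$ receives one request at time $t+n/(4N)$. Its delivery time is $1/(4N)$ and its timeout is $t+1$.

*The benchmark.* One slot serves all requests on arrival, with latency $1/4$ per active unit frame. Let $c_jy_j$ be the expected minimum cost of covering with one slot the active unit frames inside an active type-$j$ frame. Then $y_1=1$. The benchmark can lease the whole frame or cover its subframes separately, so Jensen's inequality gives
$$y_j\le\mathbb E\min\{1,Gy_{j-1}/2\}\le y_{j-1}-\mathbb P(G\ge4/y_{j-1})\le y_{j-1}-2^{-4/y_{j-1}}.$$
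The $y_j$ decrease, so summing gives $(J-1)2^{-4/y_J}\le1$. Thus $y_J\le4/\log_2(J-1)$, and
$$\mathbb EC^*\le c_Jy_J+2^{J-1}/4=O(c_J/\log J).$$

*An online policy.* Tell the policy at the start of each unit frame whether that frame is active. We may then assume that it buys only during active unit frames, since other purchases can be postponed.

Suppose that it holds $b$ slots at the end of an active unit frame. If $b<1/8$, fewer than $N/2$ requests are completed, and each of the others waits at least $3/4$. In either case, $Jb$ plus the latency in that frame is at least $J/8$.

Condition on the past at the time a type-$j$ slot is bought. For each $i<j$, memorylessness shows that the current type-$i$ frame has at most one later active sibling in expectation. Each such sibling contains at most $2^{i-1}$ active unit frames in expectation. The slot therefore covers at most
$$1+\sum_{i<j}2^{i-1}=c_j/J$$
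active unit frames in expectation. Hence $\mathbb ED$ is at least the expected sum of $Jb$ over the active unit frames.

The expected number of these frames is $(2-2^{1-J})^{J-1}\ge2^{J-2}$, so $\mathbb EC\ge c_J/16$. By averaging, some trace forces an expected ratio of $\Omega(\log J)$. ∎

## Appendix C: Proofs on General Restless Arms

**Proof of Theorem 4.** Repeat the proof of Proposition 3, treating every arm as unsaturated. Definition 3 gives $Y\ge S/\alpha-S^*$. In (9), use
$$\frac{Y^2}{2S}\ge\frac Y\alpha-\frac S{2\alpha^2}\ge\frac1{\alpha^2}\Big(\frac S2-\alpha S^*\Big).$$
Thus Proposition 3 holds with $Z=0$, with $S^*$ replaced by $\alpha S^*$, and with $B^*$ replaced by $\alpha^2B^*$. The upper bounds use the dynamics only through Propositions 3 and 4, and the latter is not needed when $Z=0$. In Corollary 1, the last block is completed with zero costs. The two substitutions multiply the benchmark's cost and variation by at most $\alpha^2$. ∎

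**Proof of Proposition 6.** For the queue, a term of the supremum with $u\ge m$ is at most $S^*(t)$. A term with $u<m$ splits at $m$ into two parts, bounded by $S(m)$ and $S^*(t)$.

For the age, apply the argument of Proposition 1 to a continuum of requests, one for each time $u$.

For the error variance, let $\tilde S$ solve the equation with effort $a^*$, starting from $\tilde S(m)=S(m)$. Since
$$(\tilde S-S^*)'=-a^*(\tilde S+S^*)(\tilde S-S^*),$$
we have $\tilde S(t)\le S^*(t)+S(m)$. It remains to show that $S(t)\le\tilde S(t)$. We have
$$(S-\tilde S)'=-(a-a^*)S\tilde S-(aS+a^*\tilde S)(S-\tilde S).$$
Hence $S(t)-\tilde S(t)=-\int_m^t(a-a^*)\Psi$, where
$$\Psi(u)=\Big(S(u)\,e^{-\int_u^taS}\Big)\Big(\tilde S(u)\,e^{-\int_u^ta^*\tilde S}\Big).$$
Each factor is nonnegative, and its derivative is $\sigma^2(u)$ times an exponential. So $\Psi$ is nondecreasing, and
$$\int_m^t(a-a^*)\Psi=\Psi(m)\int_m^t(a-a^*)+\int_m^t\Big(\int_u^t(a-a^*)\Big)d\Psi(u)\ge0 .$$

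The final assertions follow from $f(x+y)\le f(x)+f(y)$ and $(x+y)^p\le2^{p-1}(x^p+y^p)$. ∎
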